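\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tsto}{T_{\mathrm{sto}}}
\newcommand{\Tobl}{T_{\mathrm{obl}}}
\newcommand{\Tada}{T_{\mathrm{ada}}}

\title{A Characterization of Learnability for Partial Monitoring\\ with Arbitrary Actions and Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partial monitoring game, a learner repeatedly chooses an action and an adversary chooses an outcome. The learner earns a reward that it does not see, and observes only a signal. The game is learnable if sublinear regret is possible. The learnable finite games have been known since the work of Piccolboni and Schindelhauer in 2001, and Lattimore later treated games with finitely many actions. No characterization has been available for arbitrary sets of actions and outcomes.

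We give one, for every game whose signals come from a finite alphabet or are sufficiently noisy. A game is learnable if and only if two quantities are positive at every scale: its \emph{maximin volume} and a two-point quantity that we call \emph{maximin separation}. The criterion is the same for stochastic, oblivious and adaptive adversaries, and it needs no compactness or continuity. We also show that every learnable game is approximated by finitely many mixed actions with fixed reward estimators, so that the classical algorithm for finite games is universal. Finally, we determine the optimal learning time of every finite-alphabet game up to a polynomial.
\end{abstract}

\section{Introduction}

Partial monitoring \citep{rustichini} models online learning when rewards are hidden. Think of a broker who posts a price each day to a new seller and a new buyer. She wants to maximize the gain from trade, but she learns only who accepted the price. Bandits, dynamic pricing, label-efficient prediction and locally private learning are other instances. The first question about any such game is whether sublinear regret is possible at all.

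For finite games the answer is classical. Sublinear regret is possible exactly when the game is \emph{globally observable}, meaning that the relevant reward differences have unbiased estimators \citep{ps,cls,bartok}. Much less is known about infinite games. \citet{lattimore} pointed out that they had received no general study, and determined the regret exponent when the action set is finite. \citet{kirschner} study stochastic games with linear structure, and classify those with finitely many actions. The general bounds based on the Decision-Estimation Coefficient \citep{foster22,chenrakhlin} require finiteness or compactness. Particular infinite games have been settled one at a time. For the broker's problem, \citet{trade} found two causes of linear regret, which they call a \emph{needle in a haystack} and a \emph{lack of observability}. It has remained open which infinite games are learnable, and whether obstructions of these two kinds are the only ones.

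The special case of noisy bandits was recently solved. \citet{hw25} characterize the learnable stochastic problems by the \emph{generalized maximin volume}; its reciprocal is the fractional covering number of \citet{chen24}. Their key idea is to run a learner on purely random feedback. This produces one distribution over arms that works for every instance. \citet{hw26} extend the characterization to adversarial bandits. Both upper bounds try out candidate arms and compare their rewards, which is impossible under partial monitoring. We show that the random-feedback run also produces a universal \emph{exploration} distribution, and that reward estimators can be constructed from it.

The setting is as follows. A game has measurable spaces $\cA$ of actions and $\cZ$ of outcomes, a reward $r:\cA\times\cZ\to[0,1]$, and a signal distribution for each pair $(a,z)$, all jointly measurable. Until Section~\ref{sec:noise}, signals lie in a finite set $\Sigma$ with $|\Sigma|\ge2$. In round $t$ the players simultaneously choose $a_t$ and $z_t$, and the learner observes only the signal $\sigma_t$. An \emph{oblivious} adversary fixes its outcomes in advance, while an \emph{adaptive} one may use the past. Against either, the regret is
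\[
\E\Big[\sup_{a\in\cA}\sum_{t=1}^T r(a,z_t)-\sum_{t=1}^T r(a_t,z_t)\Big],
\]
with an outer expectation if needed. Let $\cK$ be the convex set of finitely supported distributions on $\cZ$. We extend $r$ linearly to $\lambda\in\cK$ and to distributions on $\cA$, which we call mixed actions, and write
\[
V(\lambda)=\sup_{a}r(a,\lambda),\qquad \Delta(a,\lambda)=V(\lambda)-r(a,\lambda).
\]
Both are convex in $\lambda$. A \emph{stochastic} adversary draws outcomes independently from some $\lambda\in\cK$, and the regret is then $\E\sum_t\Delta(a_t,\lambda)$.

The \emph{learning time} $\Tsto(\eps)$ is the least $T_0\ge1$ such that, for every $T\ge T_0$, some learner has regret at most $\eps T$ against all stochastic adversaries. We define $\Tobl$ and $\Tada$ likewise. Convexity of $V$ gives $\Tsto\le\Tobl$, and clearly $\Tobl\le\Tada$. A game is \emph{learnable} against a class of adversaries if its learning time is finite for every $\eps>0$.

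Let $\nu$ be uniform on $\Sigma$, and let $s_\lambda(a,\cdot)\le|\Sigma|$ be the $\nu$-density of the signal when $a$ is played and $z\sim\lambda$. For a mixed action $p$ and a bounded measurable $g:\cA\times\Sigma\to\mathbb R$, put
\[
\E_{p,\lambda}[g]=\int g\,s_\lambda\,d(p\otimes\nu),\qquad
\rho_p(\lambda,\lambda')=\frac12\int|s_\lambda-s_{\lambda'}|\,d(p\otimes\nu).
\]
Thus $\rho_p$ is the total variation distance between the signals, averaged over $a\sim p$. The \emph{conflict} between $\lambda$ and $\lambda'$ measures how far they are from sharing an optimal action:
\[
c(\lambda,\lambda')=\inf_a\frac{\Delta(a,\lambda)+\Delta(a,\lambda')}2
=\frac{V(\lambda)+V(\lambda')}2-V\Big(\frac{\lambda+\lambda'}2\Big)\in\big[0,\tfrac12\big].
\]
With the convention $\inf\emptyset=1$, the \emph{maximin volume} and the \emph{maximin separation} of the game are
\begin{align}
\gamma_\alpha&=\sup_p\ \inf_{\lambda\in\cK}\ p\{a:\Delta(a,\lambda)\le\alpha\},\\
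\kappa_\alpha&=\sup_p\ \inf\{\rho_p(\lambda,\lambda'):\lambda,\lambda'\in\cK,\ c(\lambda,\lambda')>\alpha\}.
\end{align}
The first is the quantity of Hanneke and Wang, and it vanishes when good actions can be needles in a haystack. The second vanishes when no fixed way of exploring tells conflicting distributions apart. We also need a form of global observability that suits infinite games.

\begin{definition}[Observer]
A \emph{$\theta$-observer} consists of finitely many mixed actions $p,x_0,x_1,\dots,x_m$ and bounded measurable functions $g_1,\dots,g_m$ on $\cA\times\Sigma$ such that, for all $\lambda\in\cK$,
\begin{equation}\label{eq:obs}
\E_{p,\lambda}[g_i]\le r(x_i,\lambda)-r(x_0,\lambda)\ \text{ for all } i,
\qquad
\max_i\E_{p,\lambda}[g_i]\ge V(\lambda)-r(x_0,\lambda)-\theta .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
For every game, the following are equivalent.
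\begin{enumerate}
\item[(i)] $\gamma_\alpha>0$ and $\kappa_\alpha>0$ for all $\alpha\in(0,1)$.
\item[(ii)] The game has a $\theta$-observer for every $\theta>0$.
\item[(iii)] The game is learnable against adaptive adversaries.
\item[(iv)] The game is learnable against oblivious adversaries.
\item[(v)] The game is learnable against stochastic adversaries.
\end{enumerate}
\end{theorem}

So there are exactly two obstructions to learning. The theorem contains both the dichotomy for finite games and the characterization of adversarial noisy bandits. We prove several further results.
\begin{itemize}
\item Neither condition in (i) implies the other.
\item The learning time is determined up to a polynomial by $\log(1/\gamma)$ and a one-round quantity. In particular, $\Tada(30\eps)=\tilde O(\Tsto(\eps)^4\log^2|\Sigma|/\eps^5)$ in every game.\footnote{$\tilde O(f)$ hides absolute constants and powers of $\log f$. Nothing hidden depends on the game.}
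\item Theorem~\ref{thm:main} also holds for Gaussian, locally private and other noisy signals.
\item There is an unlearnable game with positive maximin volume whose Decision-Estimation Coefficient is as small as that of a two-armed bandit.
\end{itemize}

Section~\ref{sec:char} proves Theorem~\ref{thm:main} and gives examples. Section~\ref{sec:time} treats the optimal learning time, Section~\ref{sec:noise} treats noisy signals, and Section~\ref{sec:dec} compares our criterion with the Decision-Estimation Coefficient. Two standard lemmas are proved in the appendix.

\section{Characterization of Learnability}\label{sec:char}

We first show that an observer yields a learner. Theorem~\ref{thm:upper} then constructs observers from condition (i), and Theorem~\ref{thm:lower} derives (i) from any learner for stochastic adversaries. Since (iii)$\Rightarrow$(iv)$\Rightarrow$(v), this proves Theorem~\ref{thm:main}.

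\begin{algorithm}[htbp]
\caption{Exponential weights with forced exploration}\label{alg}
\textbf{Input:} $\eps\in(0,\frac12]$, $G\ge1$, and a measurable rule that assigns to each probability vector $w\in\mathbb R^m$ two mixed actions $x^w,p^w$ and functions $g^w_1,\dots,g^w_m:\cA\times\Sigma\to[-G,G]$.

Set $\eta=\eps/G$. In round $t$:
\begin{enumerate}
\item Let $w_t$ be the probability vector with $w_{t,i}\propto\exp(\eta\sum_{t'<t}y_{t',i})$. Draw $\xi_t\sim\mathrm{Bernoulli}(\eps)$.
\item If $\xi_t=0$, play $a_t\sim x^{w_t}$ and set $y_t=0$.
\item If $\xi_t=1$, play $a_t\sim p^{w_t}$ and set $y_{t,i}=g^{w_t}_i(a_t,\sigma_t)/G$ for all $i$.
\end{enumerate}
\end{algorithm}

Given a $\theta$-observer with $|g_i|\le G$, run Algorithm~\ref{alg} with $x^w=\sum_{i=1}^m w_ix_i$, $p^w=p$ and $g^w=g$. This is essentially the forecaster of \citet{ps} and \citet{cls}. By \eqref{eq:obs}, Lemma~\ref{lem:regret} applies with $b_i(z)=\E_{p,z}[g_i]+r(x_0,z)$, $\theta_1=\theta$ and $\theta_2=0$. The regret against adaptive adversaries is therefore at most
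\begin{equation}\label{eq:obsregret}
(\theta+6\eps)T+2G^2\log m/\eps^2 .
\end{equation}
This proves (ii)$\Rightarrow$(iii).

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps\in(0,\frac12]$ and suppose $\gamma_\eps>0$. Put
\[
D=\log\frac2{\gamma_\eps},\quad n=\Big\lceil \frac D{\eps^2}\Big\rceil,\quad k=\lceil\log_2n\rceil,\quad \ell=\Big\lceil\frac{4k}\eps\Big\rceil,\quad \alpha=\frac{\eps}{8k\ell}.
\]
If $\kappa_\alpha>0$, then the game has a $13\eps$-observer with $\log m\le n(D+\log 2n)$ and $|g_i|\le16k\ell/\kappa_\alpha$. Moreover, $\Tada(20\eps)=\tilde O\big(D^2/(\eps^7\kappa_\alpha^2)\big)$.
\end{theorem}

The proof uses three lemmas. For the first two, fix a mixed action $p_*$ that gives mass at least $e^{-D}=\gamma_\eps/2$ to $\{a:\Delta(a,\lambda)\le\eps\}$ for every $\lambda$. Then
\begin{equation}\label{eq:soft}
\log\E_{a\sim p_*}e^{\beta r(a,\lambda)}\ge\beta(V(\lambda)-\eps)-D\qquad\text{for all }\beta>0,\ \lambda\in\cK .
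\end{equation}
We use Hoeffding's lemma in the form $\log\E e^{2\eps X}\le2\eps\,\E X+\eps^2/2$ for $X\in[0,1]$.

The existence of a finite cover in the next lemma is due to \citet{hw26}, who also argue greedily. Our proof uses exponential weights, and makes the logarithm of its size polynomial in $D$.

\begin{lemma}[Finite cover]\label{lem:cover}
There are mixed actions $q_1,\dots,q_m$ with $\log m\le n(D+\log2n)$ such that $\min_i\Delta(q_i,\lambda)\le3\eps$ for all $\lambda\in\cK$.
\end{lemma}
\begin{proof}
For a finite sequence $\omega$ in $\cK$, let $q_\omega$ have $p_*$-density proportional to $\exp(2\eps\sum_t r(a,\omega_t))$. Take any $\lambda_1,\dots,\lambda_n$ with average $\bar\lambda$, and write $q^t=q_{(\lambda_1,\dots,\lambda_{t-1})}$. Telescoping and Hoeffding's lemma give
\[
\log\E_{a\sim p_*}e^{2\eps n\,r(a,\bar\lambda)}=\sum_{t=1}^n\log\E_{a\sim q^t}e^{2\eps r(a,\lambda_t)}\le2\eps\sum_{t=1}^n r(q^t,\lambda_t)+\frac{n\eps^2}2 .
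\]
Together with \eqref{eq:soft} and $D\le n\eps^2$, this yields
\begin{equation}\label{eq:hedge}
\frac1n\sum_{t=1}^n r(q^t,\lambda_t)\ge V(\bar\lambda)-2\eps .
\end{equation}

Now choose $u_1,u_2,\ldots\in\cK$ greedily. For $j\ge0$, let $Q_j$ consist of the $q_\omega$ for all subsequences $\omega$ of $(u_1,\dots,u_j)$ of length less than $n$. If $Q_j$ is a cover as required, stop. Otherwise pick $u_{j+1}$ with $\Delta(q,u_{j+1})>3\eps$ for all $q\in Q_j$.

Suppose that $M=\lceil ne^D\rceil$ points are picked. An action drawn from $p_*$ is $\eps$-optimal for at least $n$ of them in expectation. Hence some action is $\eps$-optimal for every term of a subsequence $\lambda_1,\dots,\lambda_n$, and so $V(\bar\lambda)\ge\frac1n\sum_tV(\lambda_t)-\eps$. By \eqref{eq:hedge}, some $t$ has $\Delta(q^t,\lambda_t)\le3\eps$. But $q^t$ was already in the collection when $\lambda_t$ was picked, a contradiction. The process thus stops at some $j<M$, and $|Q_j|\le M^n\le(2ne^D)^n$.
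\end{proof}

A \emph{prior} is a finitely supported distribution $\mu$ on $\cK$. Write $\bar\lambda$ for its mean, and define its \emph{Jensen gap} as
\[
J(\mu)=\E_{\lambda\sim\mu}V(\lambda)-V(\bar\lambda).
\]
For every mixed action $x$,
\begin{equation}\label{eq:J}
\E_{\lambda\sim\mu}\Delta(x,\lambda)=J(\mu)+\Delta(x,\bar\lambda).
\end{equation}
The next lemma expresses the Jensen gap through a small number of two-point conflicts. Dyadic averaging of this kind is familiar from the theory of approximately convex functions \citep{hyers}. Here the maximin volume lets us stop after $k$ levels, whatever the size of the support.

\begin{lemma}[Reduction to pairs]\label{lem:dyadic}
Let $U_j$ and $W_j$ be independent averages of $2^j$ independent draws from a prior $\mu$. Then
\[
J(\mu)-2\eps\le\sum_{j=0}^{k-1}\E\,c(U_j,W_j)\le J(\mu).
\]
\end{lemma}
\begin{proof}
Since $(U_j+W_j)/2$ is distributed as $U_{j+1}$, we have $\E c(U_j,W_j)=\E V(U_j)-\E V(U_{j+1})$. It therefore suffices to show that $V(\bar\lambda)\le\E V(U_k)\le V(\bar\lambda)+2\eps$. The first inequality is convexity. For the second, put $\beta=2\eps\cdot2^k$. By \eqref{eq:soft}, concavity of the logarithm and Hoeffding's lemma,
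\[
\beta(\E V(U_k)-\eps)-D\le\log\E_{a\sim p_*}\E\,e^{\beta r(a,U_k)}\le\beta V(\bar\lambda)+2^k\eps^2/2 .
\]
Divide by $\beta$ and use $D\le2^k\eps^2$.
\end{proof}

Positive separation says that distributions with similar signals have little conflict with each other. The third lemma deduces that they also have nearly the same conflict with any third distribution. Its proof replaces the paths of neighboring cells used for finite games \citep{bartok}.

\begin{lemma}[Stability of conflict]\label{lem:three}
Let $u,u',v\in\cK$, and put $u_t=(1-t)u+tv$ and $u'_t=(1-t)u'+tv$. If $c(u_t,u'_t)\le\delta$ for all $t\in[0,\frac12]$, then for every integer $\ell\ge1$,
\[
|c(u,v)-c(u',v)|\le4\ell\delta+2/\ell .
\]
\end{lemma}
\begin{proof}
Let $\bar u_t=(u_t+u'_t)/2$ and $\psi(t)=(V(u'_t)-V(u_t))/(1-t)$. By the definition of conflict,
\[
c(u',v)-c(u,v)=\tfrac12\big(\psi(0)-\psi(\tfrac12)\big).
\]
For an action $a$, put $d(a)=r(a,u')-r(a,u)$. Then
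\begin{align*}
\Delta(a,u'_t)-\Delta(a,u_t)&=(1-t)(\psi(t)-d(a)),\\
\Delta(a,u'_t)+\Delta(a,u_t)&=2c(u_t,u'_t)+2\Delta(a,\bar u_t).
\end{align*}
Since gaps are nonnegative, for $t\le\frac12$ we obtain
\begin{equation}\label{eq:slope}
|\psi(t)-d(a)|\le4\delta+4\Delta(a,\bar u_t).
\end{equation}
Fix $\zeta>0$. For $j=0,\dots,\ell$, let $t_j=j/(2\ell)$ and choose $a_j$ with $\Delta(a_j,\bar u_{t_j})\le\zeta$. We have $r(a,\bar u_t)=r(a,\bar u_0)+t\,e(a)$, where $e(a)=r(a,v)-r(a,\bar u_0)\in[-1,1]$. Therefore
\[
\Delta(a_j,\bar u_{t_{j+1}})\le\zeta+r(a_{j+1},\bar u_{t_{j+1}})-r(a_j,\bar u_{t_{j+1}})\le2\zeta+\frac{e(a_{j+1})-e(a_j)}{2\ell}.
\]
Summing over $j<\ell$ gives at most $2\ell\zeta+1/\ell$. Now apply \eqref{eq:slope} to $a_j$ at both $t_j$ and $t_{j+1}$, and sum over $j<\ell$. This gives $|\psi(0)-\psi(\frac12)|\le8\ell\delta+4/\ell+12\ell\zeta$. Let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
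Choose $p$ such that $\rho_p(\lambda,\lambda')\ge\kappa_\alpha/2$ whenever $c(\lambda,\lambda')>\alpha$, and write $\rho=\rho_p$. As $c\le\frac12$, every pair satisfies $c\le\alpha+\rho/\kappa_\alpha$. Since $\rho(u_t,u'_t)=(1-t)\rho(u,u')$, Lemma~\ref{lem:three} applies with $\delta=\alpha+\rho(u,u')/\kappa_\alpha$. Using it once in each argument of $c$ gives, for all $u,u',v,v'\in\cK$,
\begin{equation}\label{eq:four}
|c(u,v)-c(u',v')|\le8\ell\alpha+\frac4\ell+\frac{4\ell}{\kappa_\alpha}\big(\rho(u,u')+\rho(v,v')\big).
\end{equation}
Put $\Lambda=8k\ell/\kappa_\alpha\ge8$. Let $q_1,\dots,q_m$ be the cover of Lemma~\ref{lem:cover}, and let $Q$ be the set of its mixtures, parametrized by the simplex.

\emph{Step 1: a baseline whose gap is nearly determined by the signals.} Consider a finitely supported distribution on pairs $(\lambda,\lambda')$, with marginals $\mu$ and $\mu'$. Form the averages $(U_j,U'_j)$ and $(W_j,W'_j)$ of Lemma~\ref{lem:dyadic} from independent draws of the pair. The function $\rho$ is jointly convex, so $\E\rho(U_j,U'_j)\le\E\rho(\lambda,\lambda')$, and likewise for $W_j$. Lemma~\ref{lem:dyadic} and \eqref{eq:four} give
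\[
J(\mu)-J(\mu')\le2\eps+8k\ell\alpha+\frac{4k}\ell+\Lambda\,\E\rho(\lambda,\lambda')\le4\eps+\Lambda\,\E\rho(\lambda,\lambda').
\]
Take a cover element $q$ whose gap at the mean of $\mu$ is at most $3\eps$. By \eqref{eq:J}, $\E\Delta(q,\lambda)\le J(\mu)+3\eps$ and $\E\Delta(q,\lambda')\ge J(\mu')$. Hence
\[
\E[\Delta(q,\lambda)-\Delta(q,\lambda')-\Lambda\rho(\lambda,\lambda')]\le7\eps .
\]
The bracket is affine in $q$. By the minimax lemma (Lemma~\ref{lem:minimax}), there is a single $x_0\in Q$ with
\begin{equation}\label{eq:base}
\Delta(x_0,\lambda)\le\Delta(x_0,\lambda')+\Lambda\rho(\lambda,\lambda')+7\eps\qquad\text{for all }\lambda,\lambda'\in\cK .
\end{equation}

\emph{Step 2: the estimators.} The sets $\cK_i=\{\lambda:\Delta(q_i,\lambda)\le3\eps\}$ are convex and cover $\cK$. We build one pair $(g_i,x_i)$ for each nonempty $\cK_i$, by the separation argument used for tests between convex sets \citep{lecam}. Let $f_i(\lambda)=r(q_i,\lambda)-r(x_0,\lambda)$. This function is affine, is at most $\Delta(x_0,\cdot)$ on $\cK$, and is at least $\Delta(x_0,\cdot)-3\eps$ on $\cK_i$.

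The set $\{h\in L^\infty(p\otimes\nu):0\le h\le\Lambda\}$ is convex and weak-$*$ compact. For $\lambda\in\cK_i$ and $\lambda'\in\cK$, the map
\[
F_{\lambda,\lambda'}(h)=f_i(\lambda)-\Delta(x_0,\lambda')-\E_{p,\lambda}[h]+\E_{p,\lambda'}[h]
\]
is affine and weak-$*$ continuous on it. Take a finitely supported distribution on such pairs, with mean $(\bar\lambda,\bar\lambda')$, and let $h=\Lambda\mathbf 1\{s_{\bar\lambda}>s_{\bar\lambda'}\}$. Convexity of $\Delta(x_0,\cdot)$ and \eqref{eq:base} give
\[
\E F_{\lambda,\lambda'}(h)\le\Delta(x_0,\bar\lambda)-\Delta(x_0,\bar\lambda')-\Lambda\rho(\bar\lambda,\bar\lambda')\le7\eps .
\]
By Lemma~\ref{lem:minimax}, some $h_i$ with values in $[0,\Lambda]$ satisfies $F_{\lambda,\lambda'}(h_i)\le7\eps$ for all these pairs. Set
\[
g_i=h_i+\inf_{\lambda'\in\cK}\big(\Delta(x_0,\lambda')-\E_{p,\lambda'}[h_i]\big)-3\eps .
\]
The infimum lies in $[-\Lambda,1]$, so $|g_i|\le2\Lambda$. For $\lambda\in\cK_i$, the infimum is at least $f_i(\lambda)-\E_{p,\lambda}[h_i]-7\eps$. Consequently
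\begin{equation}\label{eq:sandwich}
\E_{p,\lambda}[g_i]\le\Delta(x_0,\lambda)-3\eps\ \text{ on }\cK,
\qquad
\E_{p,\lambda}[g_i]\ge\Delta(x_0,\lambda)-13\eps\ \text{ on }\cK_i .
\end{equation}
Since the $\cK_i$ cover $\cK$, the second condition of \eqref{eq:obs} holds with $\theta=13\eps$.

\emph{Step 3: the actions.} By \eqref{eq:sandwich}, every $\lambda\in\cK$ satisfies
\[
\E_{p,\lambda}[g_i]+r(x_0,\lambda)\le V(\lambda)-3\eps\le\max_j r(q_j,\lambda).
\]
Apply Lemma~\ref{lem:minimax} on $Q$ to the functions $x\mapsto\E_{p,z}[g_i]+r(x_0,z)-r(x,z)$, indexed by $z\in\cZ$. It gives $x_i\in Q$ at which all of them are nonpositive. This is the first condition of \eqref{eq:obs}.

Finally, \eqref{eq:obsregret} with $\theta=13\eps$ and $G=2\Lambda$ gives $\Tada(20\eps)\le1+8\Lambda^2\log m/\eps^3$. Substituting $\Lambda=O(k^2/(\eps\kappa_\alpha))$ and the bound on $\log m$ finishes the proof.
\end{proof}

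For the converse we use the random-feedback simulation of \citet{hw25}. The bound on $\gamma$ is their argument. The bound on $\kappa$ comes from using the same distribution for exploration.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\in(0,\frac12)$. If $T=\Tsto(\eps)$ is finite, then
\[
\gamma_{2\eps}\ge\frac1{2|\Sigma|^T}\qquad\text{and}\qquad\kappa_{2\eps}\ge\frac{2\eps}{T|\Sigma|^T}.
\]
\end{theorem}
\begin{proof}
Fix a learner with regret at most $\eps T$. Let $P_\lambda$ be the law of its actions and signals under $\lambda$. Let $P_0$ be the same law when every signal is replaced by an independent draw from $\nu$. Let $p_\lambda$ and $p_0$ be the corresponding laws of the action in a uniformly random round. The regret guarantee says that $\Delta(p_\lambda,\lambda)\le\eps$. The density of $P_\lambda$ with respect to $P_0$ is $\prod_ts_\lambda(a_t,\sigma_t)$, so
\begin{equation}\label{eq:dom}
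p_\lambda\le|\Sigma|^Tp_0\qquad\text{for all }\lambda\in\cK .
\end{equation}
By Markov's inequality, $p_\lambda\{a:\Delta(a,\lambda)\le2\eps\}\ge\frac12$. With \eqref{eq:dom}, this proves the first bound.

For the second, interpolate between $P_\lambda$ and $P_{\lambda'}$ by generating the first $t$ signals from $\lambda$ and the rest from $\lambda'$. The total variation distance between hybrids $t-1$ and $t$ is at most the $P_\lambda$-expectation of the distance between the two signal laws at $a_t$. Summing over $t$ gives $\mathrm{TV}(P_\lambda,P_{\lambda'})\le T\rho_{p_\lambda}(\lambda,\lambda')$. Since $\Delta(p_{\lambda'},\lambda')\le\eps$ and gaps lie in $[0,1]$,
\begin{equation}\label{eq:transfer}
\Delta(p_\lambda,\lambda')\le\eps+T\rho_{p_\lambda}(\lambda,\lambda').
\end{equation}
Using \eqref{eq:dom} again,
\[
2c(\lambda,\lambda')\le\Delta(p_\lambda,\lambda)+\Delta(p_\lambda,\lambda')\le2\eps+T|\Sigma|^T\rho_{p_0}(\lambda,\lambda').
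\]
Thus $c(\lambda,\lambda')>2\eps$ implies $\rho_{p_0}(\lambda,\lambda')\ge2\eps/(T|\Sigma|^T)$.
\end{proof}

\begin{remark}
Every learnable game is therefore learned by Algorithm~\ref{alg} with an exploration distribution and estimators that depend only on the target accuracy. Adaptive exploration is never needed for learnability.
\end{remark}

We close the section by evaluating the two quantities in three cases.

\begin{example}[Finite games]
If $\cA$ and $\cZ$ are finite, then $\gamma_\alpha\ge1/|\cA|$. Take $p$ uniform. By compactness, $\kappa_\alpha>0$ for all $\alpha$ exactly when any two distributions with the same signal laws share an optimal action. This is the two-point form of the classical dichotomy.
\end{example}

\begin{example}[Noisy bandits]
Let the signal be $\mathrm{Bernoulli}(r(a,z))$, so that $\rho_p(\lambda,\lambda')=\E_{a\sim p}|r(a,\lambda)-r(a,\lambda')|$. Suppose that $p$ gives mass at least $\gamma>0$ to the $\alpha$-optimal actions of every $\lambda$. Conditioning $p$ on those actions shows that
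\[
V\Big(\frac{\lambda+\lambda'}2\Big)\ge V(\lambda)-\alpha-\frac{\rho_p(\lambda,\lambda')}{2\gamma}.
\]
Averaging with the symmetric inequality gives $c\le\alpha+\rho_p/(2\gamma)$. Hence $\kappa_{2\alpha}\ge2\alpha\gamma_\alpha$ for $\alpha<\frac12$, and separation is automatic. We recover the characterization of \citet{hw26}. Theorem~\ref{thm:upper} adds a learning time against adaptive adversaries that is polynomial in the inverse volume, on any arm space.
\end{example}

\begin{example}[Separation without volume]
Let $\cZ$ be the set of dyadic step functions $[0,1)\to\{0,1\}$. An action is a pair $(h,x)\in\cZ\times[0,1)$. Its reward is $1-\int|h-z|$ and its signal is $z(x)$. If $\lambda$ has mean function $f$, then $V(\lambda)=\int\max(f,1-f)$. So $c(\lambda,\lambda')\le\frac12\int|f-f'|$, and a uniform $x$ gives $\kappa_\alpha\ge\min(2\alpha,1)$.

Now let $z$ take independent fair values on $2^j$ equal intervals. By Hoeffding's inequality, any fixed $h$ has gap at most $\frac14$ with probability at most $\exp(-2^j/8)$. Hence $\gamma_{1/4}=0$. Section~\ref{sec:dec} gives a game with the opposite behavior.
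\end{example}

\section{Optimal Learning Time}\label{sec:time}

The bounds of Section~\ref{sec:char} are exponentially far apart in $\kappa$. We reduce the gap to a polynomial by letting exploration depend on the learner's weights, as in exploration by optimization \citep{ls20,lg21,foster22,chenrakhlin}. That method needs a minimax theorem over exploration distributions, which can fail in an infinite game. Inequality \eqref{eq:dom} supplies the missing compactness, and its exponential constant does not enter the regret.

\begin{definition}[Dominated exploration cost]
Call $L\ge1$ \emph{$\eps$-admissible} if there are a mixed action $p_0$ and a constant $C<\infty$ with the following property. For every prior $\mu$ with mean $\bar\lambda$, some mixed action $p\le Cp_0$ satisfies
\begin{equation}\label{eq:L}
J(\mu)\le\eps+L\,\E_{\lambda\sim\mu}\rho_p(\lambda,\bar\lambda).
\end{equation}
Let $L_\eps$ be the infimum of the $\eps$-admissible values, with $L_\eps=\infty$ if there are none.
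\end{definition}

\begin{theorem}\label{thm:time}
For every game and every $\eps\in(0,\frac12)$,
\[
\Tsto(\eps)\ge\max\Big\{L_\eps,\ \log_{|\Sigma|}\frac1{2\gamma_{2\eps}}\Big\}
\qquad\text{and}\qquad
\Tada(15\eps)=\tilde O\Big(\frac{L_\eps^2\log^2(2/\gamma_\eps)}{\eps^5}\Big).
\]
\end{theorem}
\begin{proof}
Suppose that $T=\Tsto(\eps)$ is finite. By \eqref{eq:J} and \eqref{eq:transfer}, every prior satisfies
\[
J(\mu)\le\E_{\lambda\sim\mu}\Delta(p_{\bar\lambda},\lambda)\le\eps+T\,\E_{\lambda\sim\mu}\rho_{p_{\bar\lambda}}(\lambda,\bar\lambda).
\]
With \eqref{eq:dom}, this shows that $T$ is $\eps$-admissible. The other lower bound is Theorem~\ref{thm:lower}.

For the upper bound, assume $\gamma_\eps>0$ and $L_\eps<\infty$. Then $L=2L_\eps$ is admissible; fix its $p_0$ and $C$. Let $q_1,\dots,q_m$ be the cover of Lemma~\ref{lem:cover}, and let $Q$ be the set of its mixtures. Let $X$ be the set of triples $(x,\phi,H)$ with $x\in Q$, $\phi\in L^\infty(p_0)$ and $H\in L^\infty(p_0\otimes\nu)^m$ such that
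\[
0\le\phi\le C,\qquad\int\phi\,dp_0=1,\qquad|H_i(a,\sigma)|\le L\phi(a)\ \text{ for all }i .
\]
This set is convex and bounded. Each pointwise constraint can be tested by integrating against nonnegative $L^1$ functions, so $X$ is weak-$*$ closed and hence compact. Fix a probability vector $w\in\mathbb R^m$. For $i\le m$ and $z\in\cZ$, define the continuous affine function
\[
F_{i,z}(x,\phi,H)=r(q_i,z)-r(x,z)-\int(H_i-\langle w,H\rangle)\,s_z\,d(p_0\otimes\nu).
\]

Consider a finitely supported distribution on pairs $(i,z)$. Let $v_i$ be the probability of $i$, and let $\lambda_i$ be the conditional law of $z$ (arbitrary if $v_i=0$). Let $\mu$ be the prior that selects $\lambda_i$ with probability $v_i$. Take $p=\phi p_0$ from \eqref{eq:L}, take $x\in Q$ with $\Delta(x,\bar\lambda)\le3\eps$, and take $H_i=L\phi\operatorname{sign}(v_is_{\lambda_i}-w_is_{\bar\lambda})$. With $\|\cdot\|$ denoting the norm of $L^1(p\otimes\nu)$,
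\[
\E F_{i,z}\le J(\mu)+3\eps-L\sum_i\|v_is_{\lambda_i}-w_is_{\bar\lambda}\| .
\]
Both densities integrate to one, so $|v_i-w_i|\le\|v_is_{\lambda_i}-w_is_{\bar\lambda}\|$. It follows that
\[
2v_i\rho_p(\lambda_i,\bar\lambda)\le\|v_is_{\lambda_i}-w_is_{\bar\lambda}\|+|w_i-v_i|\le2\|v_is_{\lambda_i}-w_is_{\bar\lambda}\| .
\]
By \eqref{eq:L}, $\E F_{i,z}\le4\eps$. Lemma~\ref{lem:minimax} now gives one triple $(x,\phi,H)$ with $F_{i,z}\le4\eps$ for all $i$ and $z$. Put $p=\phi p_0$ and $g_i=H_i/\phi$, with $g_i=0$ where $\phi=0$, choosing versions bounded by $L$. Then
\begin{equation}\label{eq:oneround}
r(q_i,z)-r(x,z)\le4\eps+\E_{p,z}[g_i-\langle w,g\rangle]\qquad\text{for all }i,z .
\end{equation}

Carry out this construction at each point of a finite $(\eps/L)$-net of the simplex in the $\ell_1$ norm. Assign to an arbitrary $w$ the triple $(x,p,g)$ of the first net point within distance $\eps/L$. This rule is measurable and satisfies \eqref{eq:oneround} with $5\eps$ in place of $4\eps$. Lemma~\ref{lem:regret} applies with $b_i=r(q_i,\cdot)$, $\theta_1=3\eps$, $\theta_2=5\eps$ and $G=L$. The regret is at most $14\eps T+2L^2\log m/\eps^2$, so $\Tada(15\eps)\le1+8L_\eps^2\log m/\eps^3$. Lemma~\ref{lem:cover} bounds $\log m$.
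\end{proof}

Applying the upper bound at scale $2\eps$ and using $L_{2\eps}\le L_\eps$ gives the following.

\begin{corollary}
For every game and every $\eps\in(0,\frac14)$, $\Tada(30\eps)=\tilde O\big(\Tsto(\eps)^4\log^2|\Sigma|/\eps^5\big)$. In particular, regret $O(T^{1-b})$ against stochastic adversaries, with $b\in(0,1]$, implies regret $\tilde O(T^{1-b/(4+5b)})$ against adaptive adversaries, with a constant depending on the original bound and on $|\Sigma|$.
\end{corollary}

\section{Extension to Gaussian and Other Noisy Signals}\label{sec:noise}

Now let $\Sigma$ be any measurable space. Suppose that the signal laws have jointly measurable densities $s_z(a,\cdot)$ with respect to a Markov kernel $\nu(a,\cdot)$. We call the signals \emph{noisy} if these densities are uniformly integrable:
\[
\tau(B):=\sup_{a,z}\int(s_z(a,\sigma)-B)_+\,\nu(a,d\sigma)\longrightarrow0\qquad\text{as }B\to\infty .
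\]
Gaussian signals with means in $[0,1]$ and a fixed variance $v>0$ are noisy. Indeed, for $\nu=\mathcal N(0,v)$ we have $\int s^2d\nu\le e^{1/v}$, and $(s-B)_+\le s^2/(4B)$. Signals that are $\eps_0$-locally differentially private in $z$ are also noisy. For these, let $\nu(a,\cdot)$ be the signal law at a fixed outcome, so that $s\le e^{\eps_0}$.

\begin{theorem}
Theorem~\ref{thm:main} holds for every game with noisy signals. If all densities are at most $B>1$, then Theorems~\ref{thm:lower} and~\ref{thm:time} also hold, with $B$ in place of $|\Sigma|$.
\end{theorem}
\begin{proof}
Read $p\otimes\nu$ as the law of $(a,\sigma)$ with $a\sim p$ and $\sigma\sim\nu(a,\cdot)$. The upper bounds use only that each $s_\lambda$ is a probability density for this measure. Finiteness of $\Sigma$ entered only through \eqref{eq:dom}. This proves the second statement, and for the first it remains to show (v)$\Rightarrow$(i).

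Keep the notation of Theorem~\ref{thm:lower}. Choose $B\ge1$ with $T^2\tau(B)\le\min(\eps,\frac14)$. By convexity, the bound defining $\tau(B)$ also holds for all mixtures $\lambda$. Consider the measure with $P_0$-density $\prod_t\min(s_\lambda(a_t,\sigma_t),B)$. It is dominated by both $P_\lambda$ and $B^TP_0$. Integrating one round at a time shows that its mass is at least $(1-\tau(B))^T\ge1-T\tau(B)$. Hence every measurable $f:\cA\to[0,1]$ satisfies
\[
\int f\,dp_\lambda\le B^T\int f\,dp_0+T\tau(B).
\]
Taking $f$ to be the indicator of $\{\Delta(\cdot,\lambda)\le2\eps\}$ gives $\gamma_{2\eps}\ge1/(4B^T)$. Taking $f(a)$ to be the distance between the signal laws of $\lambda$ and $\lambda'$ at $a$, and using \eqref{eq:transfer}, gives
\[
2c(\lambda,\lambda')\le3\eps+TB^T\rho_{p_0}(\lambda,\lambda').
\]
Therefore $\kappa_{2\eps}\ge\eps/(TB^T)$.
\end{proof}

\begin{remark}
Some restriction on the signals is necessary. If the signal is the outcome itself, thresholds on $[0,1]$ are learnable from independent samples but not against an adversary \citep{littlestone}, so the equivalences fail. Unrestricted signals also include the EMX problem, whose learnability is independent of ZFC \citep{emx}.
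\end{remark}

\section{Discussion of the Decision-Estimation Coefficient}\label{sec:dec}

For convex model classes, \citet{chen24} and \citet{chenrakhlin} obtain polynomially matching bounds from the fractional covering number together with the Decision-Estimation Coefficient (DEC). The DEC at radius $\eps$ \citep{foster23} fixes a reference model in the convex hull of the class. It then asks for a way to act and explore that has small gap on all models within Hellinger distance $\eps$ of the reference. These are the closest earlier results to Theorem~\ref{thm:time}, and one might hope that the same two quantities characterize all games. The next example shows that they do not. It does not contradict those papers, which assume observed rewards or compactness.

\begin{example}[Volume without separation]
Let $\cA=\cZ=\{0,1\}\times\mathbb N$ and $\Sigma=\{0,1,\bot\}$. Action $(b,i)$ earns $\mathbf 1\{b=b'\}$ against outcome $(b',j)$. The signal is $b'$ if $i\ge j$, and $\bot$ otherwise.

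One of the actions $(0,1)$ and $(1,1)$ is always optimal, so $\gamma_\alpha\ge\frac12$. The outcomes $(0,j)$ and $(1,j)$ have conflict $\frac12$. For any $p$, their distance is $\rho_p=p\{(b,i):i\ge j\}$, which tends to zero as $j$ grows. Hence $\kappa_\alpha=0$ for $\alpha<\frac12$, and the game is not learnable.

Now fix a reference $\bar\lambda\in\cK$. Write $\lambda[b]$ for the probability under $\lambda$ that the first coordinate is $b$. Choose $a=(b,i)$ with $\bar\lambda[b]\ge\frac12$ and with $i$ at least every second coordinate in the support of $\bar\lambda$. This action produces the signal $b$ with probability $\bar\lambda[b]$ under $\bar\lambda$, and with probability at most $\lambda[b]$ under any $\lambda$. Thus
\[
\Delta(a,\lambda)=(1-2\lambda[b])_+\le2(\bar\lambda[b]-\lambda[b])_+\le2\rho_{a}(\lambda,\bar\lambda)\qquad\text{for all }\lambda\in\cK .
\]
Hellinger distance controls total variation, so the DEC at radius $\eps$ is $O(\eps)$.
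\end{example}

The example also explains two of our definitions. Every conflicting pair in it is well separated by some action, so the supremum over $p$ in $\kappa_\alpha$ must come first. In addition, \eqref{eq:L} holds in it with $L=2$ if $p$ is unconstrained, so the domination requirement in $L_\eps$ cannot be dropped.

\section{Conclusions and Future Directions}

Maximin volume and maximin separation decide the learnability of every partial monitoring game with finite or noisy signals, and every learnable game is globally observable up to arbitrarily small error. We do not claim that the exponents in our quantitative bounds are optimal. It would be useful to sharpen them, and to know whether an $\eps$-observer really needs separation at a scale near $\eps^2$. Other open directions are infinite games under Rustichini's notion of regret, and games with side information.

\appendix
\section{Auxiliary Lemmas}

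\begin{lemma}[Minimax]\label{lem:minimax}
Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $(F_j)_{j\in I}$ be continuous affine functions on $X$. Suppose that for every finitely supported distribution on $I$, some $x\in X$ has $\E F_j(x)\le t$. Then some $x\in X$ has $F_j(x)\le t$ for all $j\in I$.
\end{lemma}
\begin{proof}
For a finite $I'\subseteq I$, the set $\{(F_j(x))_{j\in I'}:x\in X\}$ is compact and convex. If it missed $(-\infty,t]^{I'}$, a hyperplane would strictly separate the two sets. Its normal would be a multiple of a probability vector, contradicting the hypothesis. So the closed sets $\{F_j\le t\}$ have the finite intersection property, and compactness gives a common point.
\end{proof}

\begin{lemma}[Regret of Algorithm~\ref{alg}]\label{lem:regret}
Let $b_1,\dots,b_m$ be bounded measurable functions on $\cZ$, extended linearly to $\cK$, with $\max_ib_i(\lambda)\ge V(\lambda)-\theta_1$ for all $\lambda$. Suppose that
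\[
b_i(z)-r(x^w,z)\le\theta_2+\E_{p^w,z}[g^w_i-\langle w,g^w\rangle]\qquad\text{for all }w,i,z .
\]
Then Algorithm~\ref{alg} has regret at most $(\theta_1+\theta_2+6\eps)T+2G^2\log m/\eps^2$ against every adaptive adversary.
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given the first $t-1$ rounds and $z_t$. Put $Y_{t,i}=y_{t,i}-\langle w_t,y_t\rangle$. Then $|y_{t,i}|\le\xi_t$, $|Y_{t,i}|\le2\xi_t$ and $\eta\le\frac12$. We use $e^u\le1+u+u^2$ for $u\le1$ twice.

First, the potential $\log\sum_i\exp(\eta\sum_{t'\le t}y_{t',i})$ starts at $\log m$ and grows by at most $\eta\langle w_t,y_t\rangle+\eta^2\xi_t$ in round $t$. Therefore
\[
\E\max_i\sum_tY_{t,i}\le\frac{\log m}\eta+\eta\eps T .
\]
Second, $\E_t\exp(\eta(\E_tY_{t,i}-Y_{t,i}))\le\exp(4\eta^2\eps)$. Iterating over $t$, summing over $i$ and applying Jensen's inequality gives
\[
\E\max_i\sum_t(\E_tY_{t,i}-Y_{t,i})\le\frac{\log m}\eta+4\eta\eps T .
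\]
The hypothesis says that $b_i(z_t)-r(x^{w_t},z_t)\le\theta_2+(G/\eps)\E_tY_{t,i}$. Adding the two bounds and using $\eta=\eps/G$,
\[
\E\max_i\sum_t\big(b_i(z_t)-r(x^{w_t},z_t)\big)\le\theta_2T+5\eps T+\frac{2G^2\log m}{\eps^2}.
\]
Applying the assumption on the $b_i$ to the empirical distribution of the outcomes gives $\sup_a\sum_tr(a,z_t)\le\max_i\sum_tb_i(z_t)+\theta_1T$. Finally, $\E_tr(a_t,z_t)\ge r(x^{w_t},z_t)-\eps$. Combining these three inequalities proves the lemma.
\end{proof}

\end{document}
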